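# Dimension Thresholds for Self-normalized Simultaneous Inference in Contracting Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ steps of a stationary Markov recursion in $\mathbb R^p$, $n\le p\le e^{\sqrt n}$, that contracts Euclidean distances in mean square at a fixed rate. The coordinates have uniformly bounded central moments of order $r>2$ and uniformly nondegenerate partial sums. We show that simultaneous confidence intervals for the means, with expected lengths of order $\sqrt{(\log p)/n}$ times the long-run standard deviations, exist over this class if and only if $\log p=O(n^{(r-2)/(3r-4)})$. The lower bound holds for every procedure. It comes from a linear autoregression in which almost all coordinates are independent Gaussian white noises. With a suitable block length, the interlaced self-normalized intervals of Chen, Shao and Wu are valid up to a constant multiple of the same threshold. The range $\log p=o(n^{1/4})$ that they proposed for such recursions is correct exactly when $r\ge4$; with three moments the right exponent is $1/5$. We also find the smaller exponent, $1/7$ for $r=3$, up to which the normal tail approximation holds in every coordinate.

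## 1. Introduction

Self-normalization makes it possible to calibrate exponentially many tests with only a few moments. Let $\zeta,\zeta_1,\dots,\zeta_k$ be i.i.d. with mean $0$ and variance $1$, and put

$$
Q_k(x)=\frac{P\big(\sum_j\zeta_j\ge x(\sum_j\zeta_j^2)^{1/2}\big)}{1-\Phi(x)} .
$$

Part (i) below is the i.i.d. case of Theorem 2.1 of Jing, Shao and Wang (2003). Part (ii) is due to Wang (2011); see also display (1.2) in Gao, Shao and Shi (2022).

**Theorem 1.1.** *There is an absolute constant $A_0$ such that the following hold for $x>0$ and $t=(1+x)/\sqrt k$.*

*(i) Let $\Delta=kE\min(|t\zeta|^2,|t\zeta|^3)$. If $x^2\le k$ and $\Delta\le(1+x)^2/A_0$, then $|\log Q_k(x)|\le A_0\Delta$.*

*(ii) If $tE|\zeta|^3\le1/A_0$, then*

$$
\Big|\log Q_k(x)+\frac{x^3E\zeta^3}{3\sqrt k}\Big|\le A_0\big\{kE\min(|t\zeta|^3,|t\zeta|^4)+tE|\zeta|^3\big\}.
$$

A Bonferroni correction for $p$ tests uses $x\asymp\sqrt{\log p}$. For $n$ independent observations with bounded standardized third moments, it is therefore accurate when $\log p=o(n^{1/3})$. See Fan, Hall and Yao (2007) and Liu and Shao (2014) for the role of this exponent.

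Chen, Shao and Wu (2014), henceforth CSW, extended part (i) to block sums of time series. They obtained simultaneous intervals for $p$ means when $\log p=o(n^{1/4})$, assuming third moments and a geometric decay of dependence that is uniform over the coordinates. Their Example 4.2 asserts the same conclusions for a contracting vector recursion. Contraction is a convenient condition to check on a model: for a first-order vector autoregression, it says that the transition matrix has norm at most $\lambda<1$. It bounds the dependence of a coordinate at lag $i$ only by $Cp^\theta\lambda^i$, and CSW argue that the gaps between blocks absorb the factor $p^\theta$.

Our purpose is to determine how large $p$ can be under contraction. The gaps do make the blocks nearly independent. Within a block, however, a shock can persist for a time of order $\log p$, and this changes the answer. For the class described in the abstract, and defined precisely in Section 2, there are two exponents:

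$$
\gamma=\frac{r-2}{3r-4},\qquad
\gamma_0=\begin{cases}(r-2)/(3r-2),&2<r\le3,\\ (r-2)/(5r-8),&r>3.\end{cases}\tag{1.1}
$$

With suitable blocks, the normal tail approximation holds in every coordinate when $\log p=o(n^{\gamma_0})$, and it can fail when $\log p\gg n^{\gamma_0}$. It remains true on average over the coordinates up to $\log p=c_0n^\gamma$, which is enough for Bonferroni intervals. When $n^\gamma\ll\log p\le\sqrt n$, no method gives valid intervals of the usual length. This barrier is caused by dependence. For independent vectors under the same moment bounds, median-of-means intervals have the usual order of length until $\log p$ is of order $n$; see Devroye, Lerasle, Lugosi and Oliveira (2016).

Later work has sharpened the scalar theory. Gao, Shao and Shi (2022) improved the bounds for consecutive blocks. Jirak (2026) reached the range $x\le cn^{1/6}$ for a studentized full sum, under geometric decay and more than three moments. Their constants depend on the decay bound, so these results do not give uniformity over our class. The Gaussian approximations of Zhang and Wu (2017) and Chang, Chen and Wu (2024) give sufficient conditions involving the most dependent coordinate. To reach $\gamma$, we use the fact that coordinates with long memory are rare.

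Shifting a mean by events that are absent from the sample is an idea of Bahadur and Savage (1956); Devroye et al. (2016) give quantitative versions. The preprint *Optimal widths of simultaneous confidence intervals for high-dimensional means* studies how closely the Gaussian oracle width can be approached under moment conditions. Its lower bound also hides a coordinate whose mean is raised by occasional deviations. The new ingredients here are a contracting autoregression that prolongs such events, and a matching bound that balances the length of memory against its rarity.

Section 2 defines the class and constructs the example. Section 3 states the lower bound and the moderate deviation theorems. Section 4 applies them to the intervals of CSW, and Section 5 contains the proofs.

## 2. Dependence Measures

Throughout, $|\cdot|$ is the Euclidean norm, $p=p_n\ge n$ and $L=\log p$. We fix $r>2$, $\lambda\in(0,1)$, $c_2>0$ and $c_1>c_2\|N(0,1)\|_r$. Positive constants $c,C$ depend only on these four numbers and may change from line to line.

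### 2.1. Contracting recursions

Let $\eta_i$, $i\in\mathbb Z$, be i.i.d., and let $\mathcal F_i=\sigma(\eta_j:j\le i)$. Let $\mathbf Z_i=(Z_{i1},\dots,Z_{ip})'=g(\dots,\eta_{i-1},\eta_i)$ be a stationary solution of $\mathbf Z_i=G(\mathbf Z_{i-1},\eta_i)$, with mean $\mu=(\mu_1,\dots,\mu_p)'$. We denote by $\mathcal P_p$ the set of laws of such processes for which

$$
E|G(z,\eta_0)-G(z',\eta_0)|^2\le\lambda^2|z-z'|^2\quad\text{for all }z,z',\tag{2.1}
$$

$$
\|Z_{0l}-\mu_l\|_r\le c_1,\qquad \operatorname{Var}(Z_{1l}+\dots+Z_{jl})\ge c_2^2\,j\quad\text{for all }l,j.\tag{2.2}
$$

See Wu and Shao (2004) for such recursions. The subclass $\mathcal L_p$ consists of the linear models $\mathbf Z_i=A\mathbf Z_{i-1}+\eta_i$ with operator norm $\|A\|\le\lambda$. These satisfy the analogue of (2.1) for moments of every order.

### 2.2. The memory of a coordinate

Put $d_l(q)=\|Z_{0l}-E(Z_{0l}\mid\eta_{1-q},\dots,\eta_0)\|_2$, which is nonincreasing in $q$. Starting the recursion from the point $\mu$ at time $-q$ gives a predictor of $\mathbf Z_0$ based on $\eta_{1-q},\dots,\eta_0$. By (2.1), its mean square error is at most $\lambda^{2q}E|\mathbf Z_0-\mu|^2$. Hence

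$$
\frac1p\sum_{l=1}^p d_l(q)^2\le c_1^2\lambda^{2q}.\tag{2.3}
$$

Our positive results use contraction only through (2.3). It implies, for $i\ge1$,

$$
|\operatorname{cov}(Z_{0l},Z_{il})|\le c_1d_l(i)\le c_1^2\min(1,\sqrt p\,\lambda^i).\tag{2.4}
$$

Thus the long-run variance $\sigma_l^2=\sum_{i\in\mathbb Z}\operatorname{cov}(Z_{0l},Z_{il})$ exists, and $\sigma_l\ge c_2$ by (2.2).

Let $K=3$ if $r\le3$, and $K=9(r-2)/(2r-6)$ if $r>3$. Define the *memory* of coordinate $l$ as

$$
q_l=\min\{q\ge1:d_l(q)\le n^{-K}\}.
$$

By (2.3), at most $c_1^2pn^{2K}\lambda^{2i}$ coordinates have $q_l>i$. So there is a constant $C_1$ such that

$$
\max_lq_l\le C_1L,\qquad \#\{l:q_l>i\}\le p\lambda^i\quad\text{for integers } i\ge C_1\log n.\tag{2.5}
$$

### 2.3. An autoregression on a forest

Memory of order $L$ does occur. Fix an even integer $b\ge\lambda^{-2}$. The construction has two parameters, an integer $q$ and a rate $\nu$, with

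$$
1\le q\le q_*:=\lfloor L/(4\log b)\rfloor,\qquad 0<q\nu\le1.
$$

Arrange some of the coordinates into $N=\lfloor\sqrt p\rfloor$ disjoint complete $b$-ary trees with $q$ levels. Leaves have height $0$ and roots have height $q-1$. Each tree has at most $p^{1/4}$ vertices, so at least $p-p^{3/4}$ coordinates remain. We call these *isolated*.

Let $(Az)_v$ be the average of $z$ over the children of $v$, and let it be $0$ if $v$ has no children. Then $|Az|^2\le|z|^2/b$, so $\|A\|\le\lambda$. This is the familiar rescaling that turns a nilpotent shift into a contraction, with the weights realized as multiplicities.

At each time $i$, give every vertex a noise $e_{iv}\sim N(0,c_2^2)$. Split the children of each vertex into pairs, and give the two members of a pair opposite noises. Apart from this, all noises are independent. In particular $Ae_i=0$. Independently, give each tree $\tau$ i.i.d. Poisson shocks $\xi_{i\tau}$ with mean $\nu$. Set

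$$
h=a(q\nu)^{-1/r},\qquad
\eta_{iv}=\begin{cases}e_{iv}+h\xi_{i\tau},&v\text{ in tree }\tau,\\ e_{iv},&v\text{ isolated},\end{cases}
$$

where $a\in(0,1]$ is a small constant. By induction on the height $j$ of a vertex $v$ in tree $\tau$, the solution of $\mathbf Z_i=A\mathbf Z_{i-1}+\eta_i$ is

$$
Z_{iv}=e_{iv}+h(\xi_{i\tau}+\xi_{i-1,\tau}+\dots+\xi_{i-j,\tau}).\tag{2.6}
$$

A Poisson variable with mean $\theta\le1$ has $r$th absolute central moment at most $C\theta$. Hence $\|Z_{iv}-EZ_{iv}\|_r\le c_2\|N(0,1)\|_r+Ca\le c_1$ for small $a$. The noise supplies the variance bound in (2.2), so the law belongs to $\mathcal L_p$.

The isolated coordinates are independent Gaussian white noises with mean $0$. Every root has mean

$$
\mu_*=hq\nu=a(q\nu)^{1-1/r}.\tag{2.7}
$$

All means lie in $[0,1]$, and $\|\,|\eta_0|\,\|_r\le C\sqrt p$. For $r\ge3$, the model therefore also meets the moment and growth assumptions of Example 4.2 in CSW.

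## 3. Main results

For a block length $1\le m\le n/4$, put $k=\lfloor n/(2m)\rfloor$, so that $n/4\le km\le n/2$. The interlacing scheme of CSW uses the blocks $H_j=\{2m(j-1)+1,\dots,2m(j-1)+m\}$, $1\le j\le k$, and the statistics

$$
Y_{jl}=\sum_{i\in H_j}Z_{il},\qquad \bar Y_l=\frac1k\sum_jY_{jl},\qquad
\hat s_l^2=\frac1k\sum_j(Y_{jl}-\bar Y_l)^2,\qquad
I_l^*=\frac{\sqrt k\,(\bar Y_l-m\mu_l)}{\hat s_l}.
$$

We use the conventions $0/0=0$ and $\pm u/0=\pm\infty$ for $u>0$.

### 3.1. A Lower Bound for All Procedures

Write $|J|$ for the length of an interval $J$, and let $w_n=(L^2/n)^{1-1/r}$. Then

$$
\frac{w_n}{\sqrt{L/n}}=\Big(\frac L{n^\gamma}\Big)^{(3r-4)/(2r)}.\tag{3.1}
$$

**Theorem 3.1.** *There is $c>0$ such that the following holds for all large $n$ and $L\le\sqrt n$. For any intervals $J_1,\dots,J_p$ computed from $\mathbf Z_1,\dots,\mathbf Z_n$, there is $P\in\mathcal L_p$ with*

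$$
P\Big(\mu_l\in J_l\text{ for all }l,\ \text{ and }\ \#\{l:|J_l|<cw_n\}>2p^{4/5}\Big)\le\frac1p .
$$

*Under $P$, at least $p-p^{3/4}$ coordinates are mutually independent $N(0,c_2^2)$ white noises.*

Thus a vanishing fraction of dependent coordinates forces nearly all intervals to be long, including those for white noise. The next result shows that $w_n$ has the right order.

**Theorem 3.2.** *There are constants $c,C,K_1,K_2$ such that the following holds for all large $n$ and $L\le c\sqrt n$. Take $m=\lfloor n/(2K_1L)\rfloor$ and*

$$
J_l=\bar Y_l/m\pm K_2(\hat s_l/m+w_n).
$$

*Then every $P\in\mathcal P_p$ satisfies*

$$
P(\mu_l\in J_l\text{ for all }l)\ge1-1/p,\qquad E|J_l|\le C\big(\sigma_l\sqrt{L/n}+w_n\big)\quad\text{for all }l.
$$

**Corollary 3.1.** *Let $0<\alpha<1$ and $L\le\sqrt n$. Intervals satisfying*

$$
\liminf_{n\to\infty}\inf_{P\in\mathcal P_p}P(\mu_l\in J_l\text{ for all }l)\ge1-\alpha,\qquad
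\sup_{P\in\mathcal P_p}\max_l\frac{E|J_l|}{\sigma_l}=O\big(\sqrt{L/n}\big)
$$

*exist if and only if $L=O(n^\gamma)$.*

### 3.2. Moderate Deviation on Average

In this subsection and the next, assume that

$$
L=o(m),\qquad m=O(n^{1/3}).\tag{3.2}
$$

These conditions imply $L^2=o(k)$. Put $\kappa=(r-1)/(r-2)$ and $\delta=\min(r-2,1)$, so that

$$
1/\gamma=1+2\kappa,\qquad 1/\gamma_0=1+2\kappa+2/\delta .
$$

Define the relative error in coordinate $l$ by

$$
R_l=\max_{\pm}\ \sup_{0\le x\le2\sqrt L}\Big|\frac{P(\pm I_l^*\ge x)}{1-\Phi(x)}-1\Big|.
$$

**Theorem 3.3.** *There are constants $c_0,C$ such that, if (3.2) holds and $L\le c_0n^\gamma$, then*

$$
\Big|\log\frac{P(\pm I_l^*\ge x)}{1-\Phi(x)}\Big|\le CL\big(q_l^\kappa\sqrt{L/n}\big)^\delta+o(1)\tag{3.3}
$$

*uniformly in $P\in\mathcal P_p$, $l\le p$ and $0\le x\le2\sqrt L$. Moreover,*

$$
\sup_{P\in\mathcal P_p}\frac1p\sum_{l=1}^pR_l\to0.\tag{3.4}
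$$

The bound (3.3) allows the tail ratio to grow exponentially in $q_l$. By (2.5), the proportion of coordinates with a given memory decreases exponentially. The two rates become comparable at $L\asymp n^\gamma$.

### 3.3. Moderate Deviation in Every Coordinate

**Theorem 3.4.** *Assume (3.2).*

*(1) If $L=o(n^{\gamma_0})$, then $\sup_{P\in\mathcal P_p}\max_lR_l\to0$.*

*(2) If $L/n^{\gamma_0}\to\infty$, there are $P_n\in\mathcal L_p$ such that, uniformly in $\sqrt L\le x\le2\sqrt L$,*

$$
\frac{P_n(I_1^*\le-x)}{1-\Phi(x)}\to\infty .
$$

Some values of the two exponents are as follows.

| $r$ | $3$ | $4$ | $6$ | $r\to\infty$ |
|---|---|---|---|---|
| $\gamma_0$ (every coordinate) | $1/7$ | $1/6$ | $2/11$ | $1/5$ |
| $\gamma$ (simultaneous intervals) | $1/5$ | $1/4$ | $2/7$ | $1/3$ |

## 4. Applications

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/(2p))$. The Bonferroni intervals of CSW are

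$$
\frac{\bar Y_l}m\pm\frac{z\,\hat s_l}{m\sqrt k},\qquad 1\le l\le p.\tag{4.1}
$$

Unlike the intervals in Theorem 3.2, they require no knowledge of the constants of the class.

**Theorem 4.1.** *(1) If (3.2) holds and $L\le c_0n^\gamma$, the expected number of intervals (4.1) that miss their means tends to $\alpha$, uniformly over $\mathcal P_p$. In particular, the simultaneous coverage is at least $1-\alpha-o(1)$.*

*(2) There is $C_0$ such that, if $C_0n^\gamma\le L\le\sqrt n$, then under some $P_n\in\mathcal L_p$ the simultaneous coverage of (4.1) tends to zero for every choice of $1\le m\le n/4$.*

The single choice $m\asymp n^{1/3}$ therefore attains the optimal order of $\log p$ for every $r$. We do not determine the best values of $c_0$ and $C_0$.

**Example 4.1** (The range $\log p=o(n^{1/4})$). Take $m\asymp n^{1/4}$, as CSW do. Since $\gamma\ge1/4$ if and only if $r\ge4$, the intervals (4.1) are valid over $\mathcal P_p$ throughout this range exactly when $r\ge4$. With three moments and $L\asymp n^{2/9}$, their coverage can tend to zero. At the same dimension, Theorem 3.4(2) shows that the coordinatewise approximation asserted in Example 4.2 of CSW fails for every $r\ge3$.

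The step that does not carry over is their bound $\|Y_{jl}-m\mu_l\|_r\le C\sqrt m$, whose constant need not be uniform in $p$. Their scalar theorems, and their application under uniform decay, are not affected by our examples.

**Example 4.2** (Light tails). Take $h=a$ in Section 2.3. The coordinates then have uniformly bounded exponential moments, and $\mu_*=aq\nu$. The proof of Theorem 3.1 applies unchanged with $L^2/n$ in place of $w_n$. So exponential moments do not permit intervals of the usual length when $n^{1/3}\ll L\le\sqrt n$.

## 5. Proofs

The lower bounds for intervals exploit trees that receive no shock during the sample. For the upper bounds, we follow CSW in replacing the block sums by independent ones, and we track how their moments depend on the memory. We begin with the moment estimates.

**Lemma 5.1.** *Let $1\le q\le m$. Suppose that $X_i$ is a function of $\eta_{i-q+1},\dots,\eta_i$, with $EX_i=0$ and $\|X_i\|_r\le c_1$. Put*

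$$
Y=\sum_{i=1}^mX_i,\qquad B^2=EY^2>0,\qquad \omega=(mq^{r-1}/B^r)^{1/(r-2)}.
$$

*Then:*

*(a) $E|Y/B|^s\le C(1+\omega^{s-2})$ for $2\le s\le r$;*

*(b) $|E(Y/B)^3|\le C\omega$ if $r\ge3$;*

*(c) $E\min(|tY/B|^2,|tY/B|^3)\le C(t^3+t^r\omega^{r-2})$ for $t>0$, if $r\le3$.*

*Proof.* Let $U_j=E(Y\mid\mathcal F_{jq})-E(Y\mid\mathcal F_{(j-1)q})$ for $0\le j\le\lceil m/q\rceil$. These martingale differences sum to $Y$, so $\sum_jEU_j^2=B^2$.

Only the $X_i$ with $(j-1)q<i<(j+1)q$ contribute to $U_j$. Hence $\|U_j\|_r\le4c_1q$, and $U_j$ is a function of the $\eta_i$ with $(j-2)q<i\le jq$. In particular, the $U_j$ are one-dependent and $\sum_jE|U_j|^r\le Cmq^{r-1}$. Hölder's inequality between the orders $2$ and $r$ gives

$$
\sum_jE|U_j/B|^s\le C\omega^{s-2},\qquad2\le s\le r.\tag{5.1}
$$

Rosenthal's inequality, applied to even and odd $j$ separately, proves (a).

By the martingale property and one-dependence,

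$$
EY^3=\sum_jEU_j^3+3\sum_jEU_{j-1}U_j^2 .
$$

This is at most $4\sum_jE|U_j|^3$ in absolute value, which proves (b).

For (c), the function $\phi(u)=\min(u^2,|u|^3)$ satisfies $\phi(u+v)\le8\phi(u)+8\phi(v)$, so it suffices to consider one parity. Split $u_j=tU_j/B$ into the centered versions $u_j'$ of $u_j1\{|u_j|\le1\}$ and $u_j''$ of $u_j1\{|u_j|>1\}$. Then

$$
E\Big|\sum u_j'\Big|^3\le C\Big(t^3+\sum E|u_j|^r\Big),\qquad E\Big(\sum u_j''\Big)^2\le\sum E|u_j|^r,
$$

the first by Rosenthal's inequality. Now use (5.1). ∎

If $E\zeta^2=1$, then $3/4\le E\zeta^21\{|\zeta|\ge1/2\}$, and Hölder's inequality gives

$$
P(|\zeta|\ge1/2)\ge c\,(E|\zeta|^r)^{-2/(r-2)}.\tag{5.2}
$$

When a coordinate $l$ is fixed, write $X_i=Z_{il}-\mu_l$ and $X_i^{(q)}=E(X_i\mid\eta_{i-q+1},\dots,\eta_i)$. Let $Y_j$ and $Y_j^{(q)}$ be their sums over $H_j$. For $q\le m$, the $Y_j^{(q)}$ are i.i.d., and

$$
\|Y_j-Y_j^{(q)}\|_2\le m\,d_l(q)\le c_1m\sqrt p\,\lambda^q.\tag{5.3}
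$$

**Proof of Theorem 3.1.** Use the forest with $q=q_*$ and $\nu=L/(8n)$. Since $L\le\sqrt n$, we have $q\nu\le1$, and (2.7) gives $\mu_*\ge cw_n$.

Call tree $\tau$ *quiet* if $\xi_{i\tau}=0$ for $2-q\le i\le n$. The trees are quiet independently, each with probability at least $e^{-2n\nu}=p^{-1/4}$. By Chernoff's bound, the number $M$ of quiet trees satisfies

$$
P(M<p^{1/4}/2)\le\exp(-cp^{1/4}).
$$

Let $\mathcal V\subset\{1,\dots,p\}$ be the set of labels of the roots and the isolated vertices. Reassign these labels by an independent uniform random permutation $\pi$. Each value of $\pi$ gives a law $P_\pi\in\mathcal L_p$. We work under the mixture of these laws. The noise sequences of roots and isolated vertices are i.i.d. and independent of the other noises, so we may attach them to the labels in $\mathcal V$ rather than to the vertices.

Let $\mathcal G$ be generated by all noises, all shocks, and the labels of the roots that are not quiet. By (2.6), the sample is $\mathcal G$-measurable. Let $\mathcal V'$ be $\mathcal V$ with the labels of these roots removed. Given $\mathcal G$, the labels of the quiet roots form a uniformly distributed $M$-element subset of $\mathcal V'$.

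The set $D=\{l\in\mathcal V':\mu_*\notin J_l\}$ is $\mathcal G$-measurable. Simultaneous coverage requires that no quiet root has its label in $D$. This has conditional probability at most $\exp(-M\,\#D/p)$. Hence, under the mixture and for large $n$,

$$
P(\mu_l\in J_l\text{ for all }l,\ \#D>p^{4/5})\le\exp(-cp^{1/4})+\exp(-p^{1/20}/2)\le1/p .
$$

Suppose that all means are covered and $\#D\le p^{4/5}$. For each isolated vertex with label outside $D$, the interval contains both $0$ and $\mu_*$. So at most $p^{4/5}+p^{3/4}\le2p^{4/5}$ intervals are shorter than $\mu_*$. The event in the theorem therefore has probability at most $1/p$ under the mixture, and hence under some $P_\pi$. ∎

**Proof of Theorem 3.2.** By (2.3), we can choose $q\le CL$ with $d_l(q)\le p^{-4}$ for all $l$. For any fixed $K_1$, we have $q\le m$ and $m\asymp n/L$ if the constant in $L\le c\sqrt n$ is small enough.

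Fix $l$. By (5.3) and $n\le p$,

$$
P\big(\max_j|Y_j-Y_j^{(q)}|>m/n\big)\le kn^2p^{-8}\le p^{-5}.\tag{5.4}
$$

Let $\bar Y'$ and $s'$ be the empirical mean and standard deviation of the $Y_j^{(q)}$, and let $B=\|Y_1^{(q)}\|_2$. Outside the event in (5.4), $\bar Y'$ and $s'$ differ from $\bar Y_l-m\mu_l$ and $\hat s_l$ by at most $m/n\le mw_n$.

By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-k/8}$ at least half of the $Y_j^{(q)}$ lie in $[-2B,2B]$. At least three quarters of them always lie within $2s'$ of $\bar Y'$. Some index has both properties, so

$$
|\bar Y'|\le2B+2s'.
$$

If $B^r\le mq^{r-1}$, then $B\le m(q/m)^{1-1/r}\le Cmw_n$.

Otherwise $\omega\le1$ in Lemma 5.1. Part (a) and (5.2) then give $P(|Y_1^{(q)}-Y_2^{(q)}|\ge B/2)\ge c$. With probability at least $1-e^{-c'k}$, a fixed proportion of the disjoint pairs $(Y_{2j-1}^{(q)},Y_{2j}^{(q)})$ differ by at least $B/2$. Each such pair contributes at least $B^2/8$ to $ks'^2$, so $B\le Cs'$. The constant $c'$ does not depend on $K_1$.

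Since $k\ge\lfloor K_1L\rfloor$, we can choose $K_1$ so that $e^{-k/8}+e^{-c'k}\le p^{-3}$. In both cases,

$$
|\bar Y_l-m\mu_l|\le K_2(\hat s_l+mw_n)
$$

with probability at least $1-2p^{-3}$, for a suitable $K_2$. A union bound gives the coverage.

Finally, (2.4) yields

$$
E\hat s_l^2\le EY_1^2\le m\sigma_l^2+2\sum_{i\ge1}i\,|\operatorname{cov}(X_0,X_i)|\le m\sigma_l^2+CL^2 .
$$

Thus $E\hat s_l/m\le C(\sigma_l\sqrt{L/n}+L^2/n)$, and $L^2/n\le w_n$. ∎

**Proof of Corollary 3.1.** Sufficiency follows from Theorem 3.2, (3.1) and $\sigma_l\ge c_2$.

For necessity, suppose that $L/n^\gamma\to\infty$ along a subsequence and that the length bound holds. Take the laws given by Theorem 3.1. By (3.1) and Markov's inequality, the expected number of white noise coordinates with $|J_l|\ge cw_n$ is $o(p)$. With probability tending to one, more than $p/2$ intervals are therefore shorter than $cw_n$. By Theorem 3.1, the coverage tends to zero along the subsequence. ∎

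**Proof of Theorem 3.3.** Fix $l$, and put $q=q_l$ and $\rho=q^\kappa\sqrt{L/n}$. By (2.5), $q\le m$ for large $n$, and

$$
\rho\le C_1^\kappa c_0^{1/(2\gamma)}.
$$

So $\rho$ can be made as small as we wish by the choice of $c_0\le1$. The constants below do not depend on $c_0$, and all $o(1)$ terms are uniform in $P$, $l$ and $x$. Replacing $X_i$ by $-X_i$ handles the second sign.

*Step 1: moments.* Let $\tilde Y_j=Y_j^{(m)}$ and $Y'=Y_1^{(q)}$. By (5.3),

$$
\|\tilde Y_1-Y'\|_2\le2mn^{-K}\le Cn^{-2}.
$$

If $r>3$, we interpolate this with $\|\tilde Y_1-Y'\|_r\le2c_1m$. The weight of the $L^2$ norm is $2(r-3)/(3(r-2))=3/K$, so also $\|\tilde Y_1-Y'\|_3\le Cn^{-2}$.

By (2.2) and (5.3), $B=\|Y'\|_2\ge c_2\sqrt m/2$ and $\|\tilde Y_1\|_2/B\to1$. Lemma 5.1 applies to $Y'$ with

$$
\omega\le Cq^\kappa/\sqrt m\le C\rho\sqrt{k/L}.\tag{5.5}
$$

*Step 2: independent blocks.* We apply Theorem 1.1 to $\zeta_j=\tilde Y_j/\|\tilde Y_1\|_2$, for $0<x\le3\sqrt L$. Here $t\le4\sqrt{L/k}\to0$, and $t\omega\le C\rho$ by (5.5). Recall that $k$ is at least of order $n^{2/3}$.

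Suppose that $r\le3$. Lemma 5.1(c) and Step 1 give

$$
\Delta\le Ck(t^3+t^r\omega^{r-2}+t^2n^{-4})\le C(1+x)^2(t+\rho^\delta).
$$

The conditions of Theorem 1.1(i) hold for small $c_0$ and large $n$. Since $\gamma\le1/5$, we have $Lt=O(n^{3/10-1/3})=o(1)$.

Suppose that $r>3$, and put $s=\min(r,4)$. We have $\min(|u|^3,u^4)\le|u|^s$. Lemma 5.1(a), (b) and the $L^3$ bound of Step 1 give

$$
tE|\zeta|^3\le C(t+\rho),\qquad \frac{x^3|E\zeta^3|}{\sqrt k}\le CLt(\omega+n^{-2})\le CL\rho+o(1),
$$

$$
kE\min(|t\zeta|^3,|t\zeta|^4)\le CL(t^{s-2}+\rho^{s-2})+o(1).
$$

The first bound shows that Theorem 1.1(ii) applies. We have $\rho^{s-2}\le\rho$. Also $Lt^{s-2}\le CL^{s/2}k^{1-s/2}\to0$, because $3\gamma s<2(s-2)$. Indeed, for $s=4$ this inequality says $\gamma<1/3$, and for $s=r$ it says $r>8/3$.

In both cases,

$$
|\log Q_k(x)|\le CL\rho^\delta+o(1),\qquad0<x\le3\sqrt L.\tag{5.6}
$$

*Step 3: the original blocks.* Define

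$$
E_1=\{\max_j|Y_j-\tilde Y_j|>n^{-3}\},\qquad E_2=\{\max_j|\tilde Y_j|<1\}.
$$

Since $\log n\le L=o(m)$, (5.3) gives $P(E_1)\le p^{-5}$ for large $n$.

By (5.2) and Lemma 5.1(a), $P(|Y'|\ge B/2)\ge c(1+\omega)^{-2}$, and the right side is at least of order $1/n$ by (5.5). Also $B\to\infty$ and $P(|\tilde Y_1-Y'|>1)\le Cn^{-4}$. Hence $P(|\tilde Y_1|\ge1)\ge c(1+\omega)^{-2}$. For small $c_0$ and large $n$, it follows that

$$
P(E_2)\le\exp\{-c\min(k,L/\rho^2)\}\le p^{-5}.
$$

Let $I=\sum_jY_j/(\sum_jY_j^2)^{1/2}$, and define $\tilde I$ likewise from the $\tilde Y_j$. Nonzero vectors satisfy $\big|y/|y|-\tilde y/|\tilde y|\big|\le2|y-\tilde y|/|\tilde y|$. Outside $E_1\cup E_2$, we therefore have $|I-\tilde I|\le2kn^{-3}\le1/n$. On the same event, for $x>0$,

$$
I_l^*\ge x\iff I\ge x':=x(1+x^2/k)^{-1/2}.
$$

Consequently, for $3/n\le x\le2\sqrt L$,

$$
P(\tilde I\ge x'+1/n)-2p^{-5}\le P(I_l^*\ge x)\le P(\tilde I\ge x'-1/n)+2p^{-5}.
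$$

The case in which all $\tilde Y_j$ vanish is contained in $E_2$. For small $c_0$, (5.6) shows that both probabilities involving $\tilde I$ are at least $p^{-4}$, so the additive errors are negligible. Replacing $x'\pm1/n$ by $x$ changes $\log(1-\Phi)$ by $O(L^2/k+\sqrt L/n)=o(1)$. This proves (3.3) for $x\ge3/n$. For $0\le x<3/n$, it follows from

$$
P(I_l^*\ge3/n)\le P(I_l^*\ge x)\le1-P(-I_l^*\ge3/n).
$$

*Step 4: averaging.* Let $\epsilon(q)=CL(q^\kappa\sqrt{L/n})^\delta$ be the main term in (3.3), and let $i_0=\lceil C_1\log n\rceil$. Since $\gamma<\delta/(2+\delta)$, we have $\epsilon(i_0)\to0$. Thus $R_l\to0$ uniformly over the coordinates with $q_l\le i_0$.

Since $\kappa\delta>1$, the ratio $\epsilon(q)/q$ is increasing. For $q\le C_1L$ and small $c_0$,

$$
\frac{\epsilon(q)}q\le\frac{\epsilon(C_1L)}{C_1L}\le Cc_0^{\delta/(2\gamma)}\le\tfrac12\log(1/\lambda).
$$

Hence $R_l\le2\lambda^{-q_l/2}$ for all $l$ and large $n$. By (2.5),

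$$
\frac1p\sum_{l:\,q_l>i_0}R_l\le2\sum_{i\ge i_0}\lambda^i\lambda^{-(i+1)/2}\to0 .
$$

This proves (3.4). ∎

**Proof of Theorem 3.4.** Part (1) follows from (3.3) and (2.5), because $\epsilon(C_1L)\asymp(L^{1/\gamma_0}/n)^{\delta/2}$.

For part (2), let $q\le q_*$ be the largest integer for which $\rho:=q^\kappa\sqrt{L/n}\le1/\log L$. The value $q=1$ qualifies for large $n$. If $q=q_*$, then $L\rho^\delta\asymp(L^{1/\gamma_0}/n)^{\delta/2}$. Otherwise $\rho\ge2^{-\kappa}/\log L$. Thus $\rho\to0$ and $L\rho^\delta\to\infty$.

Put $u=\rho$ if $r\ge3$, and $u=\max\{\rho,(L\rho^{r-2})^{-1}\}$ if $r<3$. In both cases,

$$
\rho\le u\to0,\qquad H:=L\rho^{r-2}u^{3-r}\to\infty .
$$

Let $y=u\sqrt{n/L}\ge q^\kappa$, and use the forest with $\nu=q^{r-1}y^{-r}$. Then

$$
q\nu\le1,\qquad hq=ay,\qquad \nu y^2=(\rho/u)^{r-2}\le1 .
$$

Give a root the label $1$. Since $q=o(m)$, its centered block sums $Y_j$ are i.i.d. By (2.6), $Y_1$ is the sum of a $N(0,c_2^2m)$ variable and the independent variable $h\sum_in_i(\xi_{i\tau}-\nu)$. Here $0\le n_i\le q$; exactly $m+q-1$ of the $n_i$ are nonzero, and $m-q+1$ of them equal $q$. For $j=2,3,4$, the $j$th cumulant of the Poisson part is therefore asymptotic to $m\nu(ay)^j$. So $EY_1^2\asymp m$, and $\zeta=-Y_1/\|Y_1\|_2$ satisfies

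$$
-E\zeta^3\asymp\nu y^3/\sqrt m,\qquad E\zeta^4\le3+C\nu y^4/m .
$$

For $\sqrt L\le x\le2\sqrt L$, it follows that

$$
-\frac{x^3E\zeta^3}{\sqrt k}\asymp H,\qquad kt^4E\zeta^4\le C(L^2/k+Hu)=o(H),
$$

$$
tE|\zeta|^3\le t(E\zeta^4)^{1/2}\le C(L/k+u^2)^{1/2}\to0 .
$$

Theorem 1.1(ii) gives $\log Q_k(x)\ge cH\to\infty$. Centering the block sums at their empirical mean can only decrease the denominator. Hence $P(I_1^*\le-x)\ge Q_k(x)(1-\Phi(x))$. ∎

**Proof of Theorem 4.1.** For large $n$ we have $z<2\sqrt L$. The $l$th interval misses $\mu_l$ exactly when $|I_l^*|>z$. Letting $x\downarrow z$ in the definition of $R_l$ gives

$$
\Big|\sum_lP(|I_l^*|>z)-\alpha\Big|\le\frac\alpha p\sum_lR_l .
$$

Part (1) now follows from (3.4).

For part (2), use the forest from the proof of Theorem 3.1, without permuting the labels. Conditionally on its tree being quiet, a root is observed as $N(0,c_2^2)$ white noise. The right endpoint of its interval then has expected absolute value at most

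$$
c_2(1+z)/\sqrt{km}\le C\sqrt{L/n}.
$$

By (3.1), this is at most $\mu_*/2$ if $C_0$ is large. By Markov's inequality, the interval misses $\mu_*$ with conditional probability at least $1/2$. The trees are independent, so the simultaneous coverage is at most $(1-p^{-1/4}/2)^N$, which tends to zero. ∎
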